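# A Cube-Root Barrier for Behavioral Advantage Correction in Tabular Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behavioral advantage corrected policy evaluation (BAC-PE) replaces the pessimistic penalty of offline reinforcement learning (RL) by a pull toward the estimated *Q*-function of the behavior policy. We determine how far this design can be improved in tabular problems with $S$ states, a fixed discount factor, and $n$ samples with prescribed visit counts. We allow a separate monotone correction at every state-action pair and an arbitrary actor regularizer at every state. Both are chosen deterministically from the data with the rewards removed, and the algorithm returns the policy that its critic evaluates. Every such algorithm has a scale $\theta$ for which its worst-case expected regret, against policies of concentrability $C$, is at least of order $\min\{1,\theta+SC/(n\theta^2)\}$ for all $C\ge48$. Each of these profiles is attained up to a logarithmic factor. The best rate is therefore $(SC/n)^{1/3}$, against $(SC/n)^{1/2}$ for pessimism, and no tuning achieves a positive power of $SC/n$ for all $C$ at once. Surprisingly, the barrier disappears when the covered policy is optimal. In that case a log-barrier actor attains the square-root rate, up to logarithms, with an unpenalized critic.

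## I. Introduction

Offline RL seeks a good policy from a fixed dataset. The data rarely cover every policy, so the natural goal is to match the best policy that they do cover. The main obstacle is that a poorly sampled action can look good by chance.

Value regularization removes this obstacle by subtracting an uncertainty penalty inside the Bellman backup. In a tabular problem with fixed discount factor, the resulting regret against a policy of concentrability $C$ is $\widetilde O(\sqrt{SC/n})$, which is the minimax order [2]–[4]. The algorithm need not know $C$, since one output competes with all policies simultaneously [5].

Policy regularization instead keeps the actor close to the data, often with no penalty in the critic [6]. A related line of work anchors the critic to the value of the behavior policy [7]–[10]. The DPBAC algorithm of Dong, Huang, Pang, and Chen [1] combines the two ideas. Its critic, BAC-PE, is meant to control overestimation without the downward bias of pessimism. The analysis in [1] bounds the evaluation error for a fixed policy, but not the regret of the learned one.

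This leaves open whether a better correction, a better actor, or a count-dependent tuning could recover the guarantee of pessimism. We study all such variants together. The variants are tabular, are tuned without using the rewards, and return the policy that the critic evaluates. For a fixed discount factor, the contributions are as follows.

1. For deterministic tuning and prescribed visit counts, every variant has worst-case expected regret $\Omega(\min\{1,\theta+SC/(n\theta^2)\})$ for some $\theta$ and all $C\ge48$. Two actions and deterministic transitions suffice. This gives a cube-root barrier and rules out polynomial-rate adaptation to $C$.
2. For randomized tuning and i.i.d. data, regret of order $(C/n)^{1/3}$ still occurs with probability of order $(C/n)^{1/3}$ on a four-state problem.
3. A restricted actor attains every profile in the first item up to a logarithmic factor, with unknown stochastic transitions.
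4. If the covered policy is optimal, a log-barrier actor attains $\widetilde O(\sqrt{SC/n})$ with no penalty in the critic. An analysis that assumes coverage of an optimal policy therefore cannot detect the barrier.

The closest earlier negative results concern particular methods. They treat the empirically best arm [2], proximal penalties [11], KL regularization [12], and the ATAC algorithm, for which Zhu, Rashidinejad, and Jiao [13] prove an $\Omega(n^{-1/3})$ bound at its prescribed regularization weight. Such a failure may be repairable by changing the regularizer, as $\chi^2$ regularization repairs KL regularization in contextual bandits [12]. Our lower bound holds for all regularizers and monotone corrections at once, and it is matched in $S$, $C$, and $n$.

## II. Preliminaries

### A. Offline Reinforcement Learning

Consider a Markov decision process with $S$ states, $A$ actions, transition kernel $P$, initial distribution $\rho$, and discount factor $\gamma\in(0,1)$. Rewards lie in $[0,1]$ and have mean $r(s,a)$. Let $H=1/(1-\gamma)$. For a policy $\pi$, let $J(\pi)=\rho V^\pi$ be its expected return and $d^\pi$ its normalized discounted state-action occupancy.

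An instance also prescribes counts $N(s,a)$ with sum $n\ge2$. The dataset contains $N(s,a)$ draws of the reward and next state from each pair, and all draws are independent. The learner is not given $\rho$. Let $\widehat r$ and $\widehat P$ be the empirical model, in which an unsampled pair has reward zero and a self-loop. The behavior policy is $\mu(a|s)\propto N(s,a)$, taken to be uniform at unsampled states. Its values in the empirical model are $\widehat Q^\mu$ and $\widehat V^\mu$.

### B. Coverage and Regret

A deterministic policy $\pi$ is *$C$-covered* if $d^\pi(s,a)\le CN(s,a)/n$ for all $(s,a)$. This forces $C\ge1$. For given $S,A,n,\gamma$, the *regret profile* of an algorithm with output $\widehat\pi$ is

$$
R(C)=\sup\ \mathbb E\big[J(\pi)-J(\widehat\pi)\big],
$$

where the supremum is over instances and $C$-covered policies $\pi$.

### C. Behavioral Advantage Corrected Policy Evaluation

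Given a policy $\widehat\pi$ and a table $Q$, write

$$
V(s)=\langle\widehat\pi(\cdot|s),Q(s,\cdot)\rangle,\qquad Y=\widehat r+\gamma\widehat PV .
$$

The BAC-PE critic with coefficient $\eta\ge0$ solves $Q=Y+\eta(\widehat Q^\mu-Q)$ [1]. Equivalently,

$$
Q=Y-\frac{\eta}{1+\eta}\big(Y-\widehat Q^\mu\big).\tag{1}
$$

## III. Lower Bound Analysis

### A. Corrected Actor-Critic Algorithms

To cover improvements of (1) as well as (1) itself, both the correction and the actor are left free.

**Definition 1.** A *design* consists of:

- for each pair, a nondecreasing 1-Lipschitz function $\chi_{s,a}:\mathbb R\to\mathbb R$ with $\chi_{s,a}(0)=0$;
- for each state, a proper lower semicontinuous function $\Omega_s$ on action distributions, with values in $(-\infty,\infty]$.

An *equilibrium* of the design is a pair $(\widehat\pi,Q)$ such that, for all $(s,a)$,

$$
Q(s,a)=Y(s,a)-\chi_{s,a}\big(Y(s,a)-\widehat Q^\mu(s,a)\big),\tag{2}
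$$

$$
\widehat\pi(\cdot|s)\in\arg\max_p\ \big\{\langle p,Q(s,\cdot)\rangle-\Omega_s(p)\big\}.\tag{3}
$$

A *corrected actor-critic algorithm* chooses its design as a deterministic function of $S,A,\gamma$ and the observed triples $(s,a,s')$. Whenever an equilibrium exists, it returns the policy of one. The choice among equilibria is arbitrary.

**Remark 1.** The tabular form of BAC-PE with the actor objective of [1] has $\chi(z)=\eta z/(1+\eta)$ and $\Omega_s=\mathrm{KL}(\cdot\|\mu(\cdot|s))/\lambda$. The choice $\chi=0$ is plain policy regularization, and $\chi(z)=z$ is one-step RL [9]. Clipped and one-sided corrections are included. So are $f$-divergences, cloning losses, support constraints, and count-based penalties placed in the actor.

Definition 1 does not include penalties in the backup, parameter sharing between states, or a separate policy-extraction step. It also excludes reward-dependent tuning, such as the normalization of the guidance weight by the mean of $|Q|$ in the implementation of [1].

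### B. The Regret Lower Bound

The hard instances are built from the following gadget, in which $\bot$ is absorbing and has zero reward. Its parameters are $y,h\in[0,1]$ and the law of a random variable $X\in[0,1]$.

| State | Action 1 | Action 0 |
|---|---|---|
| $s^1$ | reward $0$, go to $s^2$ | reward $\gamma^2y$, go to $\bot$ |
| $s^2$ | reward $\gamma X$, go to $\bot$ | reward $0$, go to $s^3$ |
| $s^3$ | reward $h$, go to $\bot$ | reward $0$, go to $\bot$ |

The pair $(s^2,1)$ will be rarely sampled. The actor at $s^1$ cannot tell whether a high value at $s^2$ comes from that pair or from the well-sampled state $s^3$. Lemma 1 quantifies the consequence.

**Lemma 1.** Suppose that all six pairs of the gadget are sampled, that $N(s^3,1)\le N(s^3,0)$, and that $N(s^2,1)=m$. For every design, the gadget parameters can be chosen so that one of the following holds, however the equilibrium is selected.

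- (a) From $s^2$, the value of $\widehat\pi$ is at least $2^{-13}\gamma$ below that of action 1.
- (b) From $s^1$, the expected value of $\widehat\pi$ is at least $2^{-12}\gamma^2/\sqrt m$ below that of a deterministic policy that never plays $(s^2,1)$.

*Proof:* See Appendix A. ∎

Applying Lemma 1 to many gadgets and every $m$ gives the main result.

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let $A=2$, $S\ge4$, and $n\ge4S$. For every corrected actor-critic algorithm, there is $\theta\in[n^{-1/2},1]$ such that

$$
R(C)\ \ge\ c\gamma^2\min\Big\{1,\ \theta+\frac{SC}{n\theta^2}\Big\}\qquad\text{for all }C\ge48.\tag{4}
$$

This holds even if only deterministic transitions are allowed.

*Proof:* See Appendix B. ∎

**Corollary 1.** In the setting of Theorem 1, $R(C)\ge c\gamma^2\min\{1,(SC/n)^{1/3}\}$ for all $C\ge48$.

*Proof:* For positive $x$ and $\theta$, one has $\max\{\theta,x/\theta^2\}\ge x^{1/3}$. ∎

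**Corollary 2.** Fix $A=2$, $S\ge4$, $\gamma$, and constants $a,B>0$. No sequence of corrected actor-critic algorithms satisfies $R(C)\le(\log n)^B(SC/n)^a$ for all $C\ge48$ and all large $n$.

*Proof:* Taking $C=48$ in (4) forces $\theta\le n^{-a/2}$ for large $n$. At $C=\max\{48,n\theta^2/S\}$, the claimed upper bound then tends to zero, whereas (4) gives $R(C)\ge c\gamma^2$. ∎

**Remark 2.** In the hard instances, $\widehat P=P$. The transition-error term in Theorem 4 of [1] therefore vanishes, and a better transition model cannot remove the barrier.

Theorem 1 uses the fact that the design is not random. For randomized designs and random counts, we prove a tail bound instead.

**Theorem 2.** Let $S=4$ and $A=2$. Suppose that the $n$ sampled pairs are i.i.d. from a distribution $d$, that $C$-coverage means $d^\pi\le Cd$, and that the design may also use independent randomness. There are absolute constants $c,c'>0$ such that, for every such algorithm, every $C\ge8$, and every $n\ge c'C$, some instance and some $C$-covered policy $\pi$ satisfy

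$$
\Pr\Big[J(\pi)-J(\widehat\pi)\ge c\gamma^2(C/n)^{1/3}\Big]\ \ge\ c\,(C/n)^{1/3}.
$$

*Proof:* See Appendix C. ∎

In particular, for large $n$, no guarantee at confidence $1-1/n$ can have a better exponent than $1/3$.

## IV. Actor Design and Matching Upper Bounds

This section returns to prescribed counts and allows any number of actions and unknown stochastic transitions. Both designs below take $\chi=0$.

### A. Reward-Free Uncertainty Estimation

Let $L=c_0\log(SAHn)$, where $c_0$ is a sufficiently large absolute constant. Put $b(s,a)=\min\{1,\sqrt{L/N(s,a)}\}$, with $b=1$ at unsampled pairs. Define

$$
U(s,a)=\min\Big\{1,\ 2b(s,a)+\gamma\sqrt{(\widehat Pu^2)(s,a)}\Big\},\qquad u(s)=\min_aU(s,a).\tag{5}
$$

The induced map on $u\in[0,1]^S$ is a monotone $\gamma$-contraction in the maximum norm, so (5) has a unique solution. It does not involve the rewards. Write

$$
\Delta(s,a)=U(s,a)-u(s),\qquad \Gamma=SCL/n .
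$$

### B. Restricted Actor

Given $\theta$, let $\mathcal A_s$ be the set of actions that minimize $\lfloor U(s,a)/\theta\rfloor$. Let $\Omega_s$ be zero on distributions supported in $\mathcal A_s$ and infinite elsewhere. This is a relative of the count thresholds in [14], [15]. The threshold is applied here to propagated uncertainty, because the critic may not lower the values of poorly sampled states.

**Theorem 3.** Let $\theta\in[n^{-1/2},1]$. The restricted design has an equilibrium. With probability at least $1-1/n$, every equilibrium satisfies

$$
J(\pi)-J(\widehat\pi)\ \le\ 3H^2\theta+38H^4\frac{SCL}{n\theta^2}
$$

simultaneously for all $C$ and all $C$-covered policies $\pi$.

*Proof:* See Appendix E. ∎

Regret never exceeds $H$, so the failure event adds at most $H/n$ to its expectation. Thus (4) is attained for every $\theta$, up to $L$ and factors depending only on $\gamma$. The choice $\theta=\min\{1,\Gamma^{1/3}\}$ matches Corollary 1.

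### C. Log-Barrier Actor

An actor can lower the value reported by an unpenalized critic by mixing in inferior actions. Asadi and Littman [16] likewise choose a policy whose mean action value equals a prescribed backup. The next lemma shows that a convex regularizer reproduces a pessimistic backup exactly.

**Lemma 2.** Let $0=k_1\le\dots\le k_A$, and define

$$
\Omega(p)=-\sum_{j<A}(k_{j+1}-k_j)\log(p_1+\dots+p_j),\tag{6}
$$

omitting terms with zero coefficient. For every $q\in\mathbb R^A$, every maximizer $p$ of $\langle p,q\rangle-\Omega(p)$ satisfies

$$
\langle p,q\rangle=\max_a\,(q_a-k_a).
$$

The maximum on the right is attained at the largest index in the support of $p$.

*Proof:* Put $F_j=p_1+\dots+p_j$. At a maximizer, $F_j>0$ in every term of (6). The optimality conditions give a number $\nu$ with

$$
q_a+\sum_{a\le j<A}\frac{k_{j+1}-k_j}{F_j}\le\nu ,
$$

and equality holds when $p_a>0$. Multiplying by $p_a$ and summing gives $\nu=\langle p,q\rangle+k_A$. Since $F_j\le1$, it follows that $q_a-k_a\le\langle p,q\rangle$ for every $a$. At the largest supported index, every $F_j$ in the sum equals one, so equality holds. ∎

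Set $\tau=\lceil H\log(Hn)\rceil$ and $\Lambda=H(\tau+1)$. The *log-barrier design* uses (6) at each state, with $k_a=\Lambda\Delta(s,a)$ and the actions sorted accordingly. It does not depend on $C$.

**Theorem 4.** The log-barrier design has an equilibrium. If an optimal policy $\pi^*$ is $C$-covered, then with probability at least $1-1/n$, every equilibrium satisfies

$$
J(\pi^*)-J(\widehat\pi)\le31\Lambda H^2\sqrt\Gamma=\widetilde O\big(H^4\sqrt{SC/n}\big).
$$

*Proof:* See Appendix F. ∎

**Remark 3.** For comparison, put the penalty in the backup: solve $V=\max_a(Q-H\Delta)$ with $Q=\widehat r+\gamma\widehat PV$, and play a maximizing action. Appendix F shows that, with probability at least $1-1/n$, this policy has regret at most $10H^3\sqrt\Gamma$ against every $C$-covered policy, for all $C$. This is the familiar guarantee of pessimism [2], [3]. It is included so that the separation from Corollaries 1 and 2 holds within one data model.

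## V. Conclusion

For a fixed discount factor and prescribed counts, we determined the best regret profiles of corrected actor-critic algorithms up to a logarithmic factor. Their best rate is the cube root, and they cannot adapt to coverage at any polynomial rate. The matching design uses no correction, so no behavioral advantage correction in this class improves the worst-case order. Coverage of an optimal policy restores the square-root rate. The sharp dependence on $H$, and the best expected regret of randomized or reward-dependent designs, remain open.

## Appendix A: Proof of Lemma 1

The right side of (2) is nondecreasing in both $Y$ and $\widehat Q^\mu$, and it lies between them. Hence $Q=0$ at $\bot$, and $Q=\widehat r$ at every pair that leads to $\bot$. Equilibria exist by backward induction.

Identify an action distribution with the probability $p$ of action 1. Let $\mathrm{BR}_i(z)$ be the nonempty compact set of maximizers in (3) at $s^i$ when the gap $Q(s^i,1)-Q(s^i,0)$ equals $z$. Adding the two optimality inequalities shows that

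$$
z<z',\quad p\in \mathrm{BR}_i(z),\quad p'\in \mathrm{BR}_i(z')\quad\Longrightarrow\quad p\le p'.\tag{7}
$$

Set

$$
\kappa=2^{-10},\qquad\epsilon=\frac1{64\sqrt m},\qquad\chi_0=\chi_{s^1,1}(\gamma^2/2),\qquad z_0=\gamma^2\epsilon-\chi_0 ,
$$

and write $\alpha=\widehat\pi(1|s^1)$. The following three cases depend only on the design.

**Case 1: every element of $\mathrm{BR}_2(\gamma/8)$ is below $1-\kappa$.** Take $X\equiv1/8$ and $h=y=0$. The gap at $s^2$ is $\gamma/8$. The loss from $s^2$ is therefore at least $\kappa\gamma/8$, which is (a).

**Case 2: Case 1 fails, and for every $z\le z_0$ every element of $\mathrm{BR}_1(z)$ is below $1/2$.** Take $X\equiv0$, $h=1$, and $y=1-\epsilon$. Then $V(s^3)\le1$ and $\widehat V^\mu(s^3)\le1/2$. It follows that $Y(s^1,1)\le\gamma^2$ and $\widehat Q^\mu(s^1,1)\le\gamma^2/2$.

Monotonicity of (2) gives $Q(s^1,1)\le\gamma^2-\chi_0$. The gap at $s^1$ is thus at most $z_0$, and $\alpha<1/2$. The policy that proceeds to $(s^3,1)$ earns $\gamma^2$, while $\widehat\pi$ earns at most $\gamma^2(1-\epsilon/2)$. This gives (b).

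**Case 3: Cases 1 and 2 fail.** Let $f(z)=\max\mathrm{BR}_2(\gamma z)$. By (7), $f$ is nondecreasing, and $\mathrm{BR}_2(\gamma z)$ is a singleton for all but countably many $z$. The failure of Cases 1 and 2 means that

- $f\ge1-\kappa$ on $[1/8,\infty)$;
- $\alpha\ge1/2$ whenever the gap at $s^1$ exceeds $z_0$.

Take $h=0$. Let $X=x\pm1/8$ with equal probabilities, where $x\in[1/4,3/8]$. The sample mean is $\widehat x=x+Z\in[1/8,1/2]$. The variable $Z$ is symmetric and finitely valued, and its law does not depend on $x$. It satisfies $\mathbb EZ^2=(8\epsilon)^2$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality applied to $Z^2$ gives

$$
\Pr[Z\ge4\epsilon]\ge\tfrac12\cdot\tfrac9{16}\cdot\tfrac13=\tfrac3{32}.\tag{8}
$$

For all but countably many $x$, the actor at $s^2$ plays action 1 with probability exactly $f(\widehat x)$. The loss from $s^1$ relative to action 0 is then

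$$
\gamma^2\alpha\big(y-xf(\widehat x)\big).\tag{9}
$$

Moreover, $Y(s^1,1)=\gamma^2\widehat xf(\widehat x)\le\gamma^2/2$ and $\widehat Q^\mu(s^1,1)\ge0$. Hence $Q(s^1,1)\ge\gamma^2\widehat xf(\widehat x)-\chi_0$. This yields

$$
Z\ge4\epsilon\ \text{ and }\ y\le xf(\widehat x)+\epsilon\quad\Longrightarrow\quad\alpha\ge1/2,\tag{10}
$$

because the gap at $s^1$ is then at least $\gamma^2(Zf(\widehat x)-\epsilon)-\chi_0\ge2\gamma^2\epsilon-\chi_0>z_0$.

It remains to choose $x$ and $y$. Since $f$ is monotone and varies by at most $\kappa$ on $[1/8,1/2]$,

$$
\int_{1/4}^{3/8}|f(x+z)-f(x)|\,dx\le\kappa|z|\qquad\text{for }|z|\le1/8 .
$$

Some $x$ outside the countable exceptional set therefore satisfies

$$
\mathbb E|f(\widehat x)-f(x)|\le8\kappa\,\mathbb E|Z|\le\epsilon/16 .
$$

Fix this $x$ and put $y=xf(x)+\epsilon$. As $f$ is nondecreasing, (10) applies whenever $Z\ge4\epsilon$. By (8), $\mathbb E\alpha\ge3/64$. The expectation of (9) is thus at least

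$$
\gamma^2\Big(\epsilon\,\mathbb E\alpha-\tfrac38\,\mathbb E|f(\widehat x)-f(x)|\Big)\ge\frac{3\gamma^2\epsilon}{128}\ge\frac{2^{-12}\gamma^2}{\sqrt m},
$$

which is (b). ∎

## Appendix B: Proof of Theorem 1

Let $K=\lfloor(S-1)/3\rfloor$ and $M=\lfloor n/(12K)\rfloor$. Then $K\ge S/6$, $M\ge1$, and $M\ge n/(24K)$. Use $K$ gadgets sharing the state $\bot$. Any remaining states are absorbing and unreachable, with zero reward.

Fix $m\in\{1,\dots,M\}$. In each gadget, give $m$ samples to $(s^2,1)$ and $M$ samples to each other pair. Give the remaining samples, at least $n/2$ of them, to $(\bot,0)$. All comparison policies play action 0 at $\bot$.

The observed triples are deterministic and do not depend on the rewards or on $\rho$. The same is therefore true of the design. Apply Lemma 1 to each gadget separately.

Suppose first that at least $K/2$ gadgets satisfy (b). Let $\rho$ be uniform on their states $s^1$. The comparison policy avoids the rare pairs and has occupancy at most $2/K\le48M/n$ on each other gadget pair. It is therefore 48-covered, and

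$$
R(48)\ge2^{-12}\gamma^2/\sqrt m.\tag{11}
$$

Otherwise, at least $K/2$ gadgets satisfy (a). For $C\ge48$, put $p=\min\{1,CKm/(2n)\}$. Let $\rho$ spread mass $p$ uniformly over their states $s^2$, with the remaining mass on $\bot$. The policy that plays action 1 at these states has occupancy at most $2p/K\le Cm/n$ on each rare pair. Hence

$$
R(C)\ge2^{-13}\gamma\min\{1,CKm/(2n)\}\qquad\text{for all }C\ge48.\tag{12}
$$

Thus, for each $m$, either (11) or (12) holds. Note also that $R$ is nondecreasing.

If (11) holds for $m=1$, then (4) holds with $\theta=1$. If (11) holds for no $m$, then (12) with $m=M$ gives $R(48)\ge2^{-13}\gamma$, and again $\theta=1$ works.

In the remaining case, let $m_*\ge2$ be the least $m$ satisfying (11), and set $\theta=m_*^{-1/2}$. Then (12) holds for $m=m_*-1\ge m_*/2$. Consequently, for all $C\ge48$,

$$
R(C)\ge\max\Big\{2^{-12}\gamma^2\theta,\ \ 2^{-13}\gamma\min\Big\{1,\frac{SC}{24n\theta^2}\Big\}\Big\},
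$$

which implies (4). ∎

## Appendix C: Proof of Theorem 2

Use one gadget. Put $\theta=(C/n)^{1/3}$, $m=\lceil\theta^{-2}\rceil$, and $\epsilon=1/(64\sqrt m)\ge\theta/128$. Let $d(s^2,1)=m/(2n)$, which is at most $1/4$. Spread the remaining mass equally over the other five gadget pairs and $(\bot,0)$, so that each has mass at least $1/8$.

Let $\mathcal E$ be the event that all six gadget pairs are sampled, that $N(s^2,1)\le m$, and that $N(s^3,1)\le N(s^3,0)$. The last condition has probability at least $1/2$ by symmetry. The first two have probability tending to one as $n/C\to\infty$. Hence $\Pr[\mathcal E]\ge1/3$ when $c'$ is large.

The joint law of the triples and the design does not depend on the rewards or on $\rho$. One of the three cases of Appendix A therefore occurs together with $\mathcal E$ with probability at least $1/9$.

If it is Case 1, use the rewards of that case, with $\rho(s^2)=\theta/2$ and the remaining mass on $\bot$. The comparison policy is $C$-covered because $\theta n/m\le C$. The regret is at least $2^{-14}\gamma\theta$.

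If it is Case 2, use the rewards of that case and start at $s^1$. The comparison policy is 8-covered, and the regret is at least $\gamma^2\epsilon/2$.

If it is Case 3, start at $s^1$ and compare with action 0, which is 8-covered. Take $h=0$ and $X=x\pm1/8$. Draw $x$ uniformly from $[1/4,3/8]$ and $y$ uniformly from $[0,1]$, independently of everything else. Almost surely there is no tie at $s^2$, so (9) and (10) hold. Inequality (8) holds conditionally on the triples and the design, since $N(s^2,1)\le m$ makes the variance of $Z$ at least $(8\epsilon)^2$.

Given the design, $x$, and $Z$, the event $y-xf(\widehat x)\in[\epsilon/2,\epsilon]$ has probability $\epsilon/2$. The regret is therefore at least $\gamma^2\epsilon/4$ with probability at least $\frac19\cdot\frac3{32}\cdot\frac\epsilon2$. By averaging, some fixed pair $(x,y)$ attains this probability. ∎

## Appendix D: Estimates for the Upper Bounds

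Let $k$ be one of the following penalties:

- $k(s,a)=0$ for $a\in\mathcal A_s$ and $k(s,a)=\infty$ otherwise, with $\theta\in[n^{-1/2},1]$;
- $k=\lambda\Delta$, for a fixed $\lambda\in[H,\Lambda]$.

Let $(V,Q)$ be the unique solution of

$$
V(s)=\max_a\{Q(s,a)-k(s,a)\},\qquad Q=\widehat r+\gamma\widehat PV.\tag{13}
$$

Since $k\ge0$ and $\min_ak(s,a)=0$, both $V$ and $Q$ take values in $[0,H]$.

**Lemma 3.** With probability at least $1-1/n$, the following hold at every pair:

$$
|Q-r-\gamma PV|\le Hb,\qquad|\widehat Pu-Pu|\le b,\qquad\sqrt{\widehat Pu^2}\le\sqrt{Pu^2}+b.\tag{14}
$$

*Proof:* We adapt the absorbing-state argument of Agarwal, Kakade, and Yang [17]. Fix a state $s$. For $t\in[0,1]$, solve (5) at all other states with $u(s)$ pinned to $t$. The solution $(u^t,U^t)$ is nondecreasing and 1-Lipschitz in $t$, and it defines penalties at the other states. For $v\in[0,H]$, solve (13) at those states with these penalties and with $V(s)$ pinned to $v$. The solution $V^{t,v}\in[0,H]^S$ is 1-Lipschitz in $v$.

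The family $\mathcal G_s=\{u^t\}\cup\{V^{t,v}/H\}$ is independent of the samples at $s$. By uniqueness, it contains $u$ and $V/H$.

For the first penalty, the integers $\lfloor U^t(s',a)/\theta\rfloor$ are nondecreasing in $t$, so at most $SA/\theta+1$ penalty patterns occur. For the second, $V^{t,v}/H$ is $2\lambda$-Lipschitz in $t$. In either case, $\mathcal G_s$ has a $1/n$-net in the maximum norm of size $(SAHn)^{O(1)}$, and this bound does not depend on $c_0$.

Condition on the samples at the other states. Let $N=N(s,a)\ge1$, and let $g$ belong to the net. By the Hoeffding and Bernstein inequalities, each of

$$
|\widehat r-r|\le\sqrt{\ell/N},\qquad|\widehat Pg-Pg|\le\sqrt{\ell/N},
$$

$$
\widehat Pg^2\le Pg^2+\sqrt{2\ell Pg^2/N}+\frac{2\ell}{3N}\le\Big(\sqrt{Pg^2}+\sqrt{\ell/N}\Big)^2
$$

fails with probability at most $2e^{-\ell}$. A union bound over all pairs and net points allows $\ell=O(\log(SAHn))$. Passing from the net to $\mathcal G_s$ costs at most $2/n\le2/\sqrt N$.

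Choose $c_0$ so that $L\ge(\sqrt\ell+2)^2$. Since $1+\gamma H=H$, this proves (14) wherever $b<1$. Where $b=1$, (14) is immediate. ∎

Define $\underline V=V-Hu$ and $\underline Q=Q-HU$. Let $P^\circ(\cdot|s,a)$ equal $P(\cdot|s,a)$ if $U(s,a)<1$, and zero otherwise. For a policy $\widehat\pi$, let $G$ and $\overline\Delta$ be the averages of $\gamma P^\circ$ and $\Delta$ over $a\sim\widehat\pi(\cdot|s)$.

**Lemma 4.** Suppose that (14) holds. Then

$$
\underline Q\le r+\gamma P^\circ\underline V.\tag{15}
$$

Every $C$-covered policy $\pi$ satisfies

$$
\mathbb E_\pi\sum_t\gamma^tU(s_t,a_t)^2\le36H^3\Gamma,\tag{16}
$$

$$
J(\pi)-\rho\underline V\le4H^2\sqrt\Gamma+\mathbb E_\pi\sum_t\gamma^t\min\{H,k(s_t,a_t)\}.\tag{17}
$$

If $V(s)=\langle\widehat\pi(\cdot|s),Q(s,\cdot)\rangle$ for all $s$, then

$$
\rho\underline V-J(\widehat\pi)\le H\sum_{t\ge0}\rho G^t\overline\Delta.\tag{18}
$$

*Proof:* If $U(s,a)=1$, then $\underline Q(s,a)\le0\le r(s,a)$. Otherwise, Jensen's inequality and (14) give $U\ge2b+\gamma\widehat Pu\ge b+\gamma Pu$ at $(s,a)$. Together with $Q\le r+\gamma PV+Hb$, this proves (15).

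Let $\beta_t$ and $\omega_t$ be the $L^2$ norms of $b(s_t,a_t)$ and $U(s_t,a_t)$ under $\pi$ in the true model. Since $\pi$ is $C$-covered and uses at most $S$ pairs,

$$
\sum_t\gamma^t\beta_t^2\le H\Gamma,\qquad\text{and hence}\qquad\sum_t\gamma^t\beta_t\le H\sqrt\Gamma .
$$

By (14), $U\le3b+\gamma\sqrt{Pu^2}$. As $u(s)\le U(s,a)$, Minkowski's inequality gives $\omega_t\le3\beta_t+\gamma\omega_{t+1}$. Thus $W=(\sum_t\gamma^t\omega_t^2)^{1/2}$ satisfies $W\le3\sqrt{H\Gamma}+\sqrt\gamma\,W$. Since $1/(1-\sqrt\gamma)\le2H$, this proves (16).

The same recursion gives $\rho u\le\omega_0\le3H\sqrt\Gamma$. By telescoping and (14),

$$
J(\pi)-\rho V\le\mathbb E_\pi\sum_t\gamma^t\big[Hb(s_t,a_t)+Q(s_t,a_t)-V(s_t)\big].
$$

Since $Q(s,a)-V(s)\le\min\{H,k(s,a)\}$, adding $H\rho u$ proves (17).

Finally, the hypothesis on $\widehat\pi$ gives

$$
\langle\widehat\pi,\underline Q\rangle=\underline V-H\overline\Delta.\tag{19}
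$$

Averaging (15) therefore yields $\underline V\le r^{\widehat\pi}+H\overline\Delta+G\underline V$. Iterating this inequality, and using $r\ge0$ and $P^\circ\le P$, proves (18). ∎

## Appendix E: Proof of Theorem 3

The equilibria consist of the solution of (13) for the first penalty, together with any policy that is greedy within the sets $\mathcal A_s$. Assume (14).

An action outside $\mathcal A_s$ has $U(s,a)\ge\theta$, so $\min\{H,k\}\le HU^2/\theta^2$. An action inside $\mathcal A_s$ has $\Delta(s,a)<\theta$, so $\overline\Delta\le\theta$. Combining (16)–(18) gives

$$
J(\pi)-J(\widehat\pi)\le4H^2\sqrt\Gamma+36H^4\Gamma/\theta^2+H^2\theta .
$$

The inequality $2\sqrt\Gamma\le\theta+\Gamma/\theta\le\theta+\Gamma/\theta^2$ completes the proof. ∎

## Appendix F: Proof of Theorem 4 and Remark 3

Take $k=\lambda\Delta$ and assume (14). Since $\Delta\le U$, inequalities (16) and (17) and the Cauchy–Schwarz inequality give, for every $C$-covered $\pi$,

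$$
J(\pi)-\rho\underline V\le(4+6\lambda)H^2\sqrt\Gamma\le10\lambda H^2\sqrt\Gamma.\tag{20}
$$

For Remark 3, take $\lambda=H$. Then $\underline V(s)=\max_a\underline Q(s,a)$. By (15), a maximizing policy has value at least $\underline V$, so (20) proves the remark.

For Theorem 4, take $\lambda=\Lambda$. By Lemma 2, the equilibria consist of the solution of (13), together with any policy satisfying (3). Fix one. At each state, let $a^\dagger$ be the last supported action in the sorted order. Then $\Delta(s,a^\dagger)\ge\overline\Delta(s)$. Lemma 2 also gives $Q(s,a^\dagger)=V(s)+\Lambda\Delta(s,a^\dagger)$, that is,

$$
\underline Q(s,a^\dagger)=\underline V(s)+H\tau\,\Delta(s,a^\dagger).\tag{21}
$$

Let $V^*$ be the optimal value function and put $D=V^*-\underline V$. Since $V^*\ge0$, every action satisfies $V^*(s)\ge r(s,a)+\gamma P^\circ V^*(s,a)$. Subtracting (15) gives

$$
V^*(s)-\underline Q(s,a)\ge\gamma P^\circ D(s,a).\tag{22}
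$$

At $a=a^\dagger$, (21) and (22) give

$$
D(s)\ge H\tau\,\Delta(s,a^\dagger)+\gamma P^\circ D(s,a^\dagger).
$$

Evaluating this at a state that minimizes $D$ shows that $D\ge0$. Consequently, $H\overline\Delta\le D/\tau$. Averaging (22) over $\widehat\pi$ and using (19) now yields

$$
GD\le D+H\overline\Delta\le(1+1/\tau)D .
$$

Split the series in (18) at $\tau$. Since $\overline\Delta\le1$ and $\gamma^\tau\le1/(Hn)$,

$$
H\sum_{t\ge0}\rho G^t\overline\Delta\le\frac1\tau\sum_{t<\tau}\Big(1+\frac1\tau\Big)^t\rho D+H^2\gamma^\tau\le2\rho D+\frac Hn .
$$

Hence $J(\pi^*)-J(\widehat\pi)\le3\rho D+H/n$. Because $\pi^*$ is both optimal and $C$-covered, (20) gives $\rho D\le10\Lambda H^2\sqrt\Gamma$. Finally, $H/n\le\Lambda H^2\sqrt\Gamma$, which proves the theorem. ∎
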